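# A Short Proof of the Lim–Shanthikumar–Vahn Duality Theorem for Relative Regret

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short, self-contained proof of the main theorem of Lim, Shanthikumar, and Vahn (2012). The theorem concerns single-period portfolio choice with normal log returns, a compact set of nondegenerate models, and power comparison and benchmark utility functions with exponents $\gamma<0$ and $\eta<1$. It says that the portfolio with the best worst-case relative performance is the Bayesian portfolio for a prior that solves a dual problem. We deduce it from one identity: the performance of a Bayesian portfolio under a given model is the marginal value of adding that model to the prior. The proof uses no separation, multiplier, or minimax theorem, and no topology on the set of policies. It also extends to the nonconcave range $0<\gamma<1$, provided that the covariance is known and at least one return has been observed.

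*Key words*: parameter uncertainty; learning; relative regret; portfolio selection; least favorable prior; duality

## 1. Introduction

Consider an investor who must choose a portfolio after seeing a finite sample of normal log returns with unknown mean and covariance. Her wealth will be compared with that of a benchmark investor who knows these parameters, and she wants the comparison to be favorable under every model in a compact set. How should she use the sample?

Lim et al. (2012, Propositions 1 and 2) answer this question for power comparison and benchmark utility functions with exponents $\gamma<0$ and $\eta<1$. Let $\psi(\mu)$ be the optimal value of the Bayesian problem with prior $\mu$. They show that $\psi$ has a minimizer $\mu^*$, that $\psi(\mu^*)$ is the value of the robust problem, and that the Bayesian portfolio for $\mu^*$ solves the robust problem. Their proof applies the Lagrange multiplier theorem of Luenberger (1969) in a Banach space of continuous functions and identifies the multiplier with a measure by the Riesz representation theorem.

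In this paper, we prove the same theorem directly. Extend $\psi$ homogeneously to finite measures, let $\varepsilon_H$ be the unit mass at the model $H$, and let $J(H,\pi_\mu)$ be the performance under $H$ of the Bayesian portfolio for $\mu$. We show that

$$J(H,\pi_\mu)=\lim_{k\to\infty}\big[\psi(k\mu+\varepsilon_H)-k\psi(\mu)\big].$$

At $\mu=\mu^*$, the bracket is at least $(k+1)\psi(\mu^*)-k\psi(\mu^*)=\psi(\mu^*)$. The Bayesian portfolio therefore guarantees $\psi(\mu^*)$ under every model. No portfolio can guarantee more, because none does better on average under $\mu^*$.

The ingredients are classical. Least favorable priors, and their existence by compactness, go back to Wald (1950). The closest earlier argument finds a saddle point by perturbing one player's optimal strategy and using uniqueness of the opponent's response; see Karlin (1959, Chapter 1) and Ekeland and Temam (1976, Chapter VI), and see Grünwald and Dawid (2004) for related results on Bayes acts. Our identity is an envelope formula in the sense of Danskin (1966), and Lemma 1 is the usual convergence argument for penalty methods (Fiacco and McCormick 1968). That uniqueness can replace convexity in a minimax theorem is also known (Ricceri 2016). Our contribution is to combine these ideas one sample at a time, so that a single monotone limit in $\mathbb R^n$ gives both the measurability and the robust optimality of the portfolio.

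We describe the model in §2 and the two optimization problems in §3. The complete proof is in §§4.1–4.2, and §4.3 compares it with other approaches. A nonconcave case is treated in §5.

## 2. Model

### 2.1. Market and Data

There are $n$ risky assets and a risk-free asset with known rate $r$. A model is a pair $H=(Q,b)$, where $Q=\sigma\sigma'$ is a positive definite $n\times n$ matrix and $b\in\mathbb R^n$ is the vector of excess returns. The uncertainty set $\mathcal H$ is any nonempty compact set of models. A *prior* is a Borel probability measure on $\mathcal H$.

The investor observes log returns $s=(s_1,\dots,s_T)\in\mathbb R^{nT}$ over $T$ periods of length $\delta>0$. Under $H$, they are independent $N(\delta m,\delta Q)$ vectors, where $m_i=b_i+r-Q_{ii}/2$. The density $f_H(s)$ of the sample is positive and continuous in $(H,s)$. By compactness, $m$ is bounded and the eigenvalues of $Q$ are bounded away from $0$ and $\infty$. Hence there are constants $C,c>0$ with

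$$f_H(s)\le Ce^{-c|s|^2}\qquad\text{for all } H\in\mathcal H \text{ and all } s. \tag{1}$$

If $T=0$, we take the sample space to be a single point of mass one and set $f_H=1$.

### 2.2. Investment Decision

An investor with initial wealth $x(0)>0$ who holds proportions $p\in\mathbb R^n$ over the next period ends with

$$x(\delta)=x(0)\exp\Big\{\delta\big[r+b'p-\tfrac12p'Qp\big]+\sqrt\delta\,p'\sigma Z\Big\}, \tag{2}$$

where $Z$ is standard normal in $\mathbb R^n$ and independent of the sample. A *policy* is any Borel map $\pi$ from samples to $\mathbb R^n$. We impose no boundedness or integrability condition on policies.

## 3. Relative Regret

The benchmark investor knows $H$ and has utility $y^\eta/\eta$ with $\eta<1$ (read as $\log y$ if $\eta=0$). His optimal holding is $q=Q^{-1}b/(1-\eta)$, and his wealth $y(\delta)$ is given by (2) with $q$ and $y(0)>0$ in place of $p$ and $x(0)$.

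The two wealths are compared through the function $z^\gamma/\gamma$ of their ratio. For fixed $p$, the logarithm of this ratio is normal, with mean $\log z(0)+\delta[b'(p-q)-\frac12p'Qp+\frac12q'Qq]$ and variance $\delta(p-q)'Q(p-q)$, where $z(0)=x(0)/y(0)$. The normal moment-generating function gives

$$
\begin{aligned}
u_H(p)&\triangleq\mathbb E_H\Big[\frac1\gamma\Big(\frac{x(\delta)}{y(\delta)}\Big)^\gamma\Big]\\
&=\frac{z(0)^\gamma}{\gamma}\exp\Big\{\delta\gamma\Big[\frac{1-\eta-\gamma}{1-\eta}\,b'p-\frac{1-\gamma}{2}\,p'Qp-\frac{1-2\eta-\gamma}{2(1-\eta)^2}\,b'Q^{-1}b\Big]\Big\}.
\end{aligned}\tag{3}
$$

Until §5, we assume that $\gamma<0$. The exponent in (3) is then a strictly convex quadratic in $p$. Thus $u_H(p)$ is negative, continuous in $(H,p)$, and strictly concave in $p$, and it tends to $-\infty$ as $|p|\to\infty$, uniformly over $\mathcal H$.

The performance of a policy under $H$ is

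$$J(H,\pi)=\int f_H(s)\,u_H(\pi(s))\,ds,$$

which may equal $-\infty$. The *relative regret problem* is

$$\nu^*=\sup_\pi\,\inf_{H\in\mathcal H}J(H,\pi), \tag{4}$$

and the *Bayesian problem* for $\mu$ is

$$\psi(\mu)=\sup_\pi\int_{\mathcal H}J(H,\pi)\,\mu(dH). \tag{5}$$

We use (5) for every nonzero finite positive measure $\mu$ on $\mathcal H$, so that $\psi(t\mu)=t\psi(\mu)$ for $t>0$. The *dual problem* is to minimize $\psi$ over priors.

## 4. Optimal Portfolio and Learning Model

Besides Tonelli's theorem, Fatou's lemma, and monotone convergence, we use only the Helly–Prokhorov selection theorem (Billingsley 1999, §5). It says that every sequence of priors on the compact set $\mathcal H$ has a subsequence that converges weakly to a prior, meaning that the integrals of all continuous functions converge.

### 4.1. Bayesian Portfolios and the Marginal Value of a Model

Call a maximizer $p^*$ of $F:\mathbb R^n\to\mathbb R$ *strong* if $F(p_k)\to F(p^*)$ implies $p_k\to p^*$.

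**Lemma 1.** *Let $p^*$ be a strong maximizer of $F$, and let $G:\mathbb R^n\to\mathbb R$ be continuous and bounded above. Then*

$$a_k\triangleq\sup_p\,[kF(p)+G(p)]-kF(p^*)$$

*decreases to $G(p^*)$ as $k\to\infty$.*

*Proof.* Because $a_k=\sup_p\{G(p)-k[F(p^*)-F(p)]\}$, the sequence is nonincreasing and $G(p^*)\le a_k\le\sup G$. Choose $p_k$ within $1/k$ of this supremum. Then

$$0\le k[F(p^*)-F(p_k)]\le\sup G-G(p^*)+1,$$

so $p_k\to p^*$. Hence $a_k\le G(p_k)+1/k\to G(p^*)$. ∎

We solve the Bayesian problem sample by sample. Define

$$F_\mu(s,p)=\int_{\mathcal H}f_H(s)\,u_H(p)\,\mu(dH),\qquad g_\mu(s)=\sup_pF_\mu(s,p).$$

The function $F_\mu$ is continuous, so $g_\mu$ is lower semicontinuous and hence Borel. Because $u_H(p)$ is bounded above and $u_H(0)$ is bounded below on $\mathcal H$, (1) gives a constant $C'$, independent of $\mu$, with

$$|g_\mu(s)|\le C'\mu(\mathcal H)\,e^{-c|s|^2}. \tag{6}$$

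For each $s$, the function $F_\mu(s,\cdot)$ is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer $\pi_\mu(s)$. This maximizer is strong, because a maximizing sequence is bounded and can have no other limit point. Lemma 1 with $G(p)=\arctan p_i$ gives

$$\arctan\pi_{\mu,i}(s)=\lim_{k\to\infty}\Big\{\sup_p\,[kF_\mu(s,p)+\arctan p_i]-kg_\mu(s)\Big\}.$$

The supremum is lower semicontinuous in $s$, so $\pi_\mu$ is Borel and is therefore a policy.

By Tonelli's theorem, the objective in (5) equals $\int F_\mu(s,\pi(s))\,ds$. The integrand is at most $g_\mu(s)$, with equality exactly when $\pi(s)=\pi_\mu(s)$. Consequently,

$$\psi(\mu)=\int g_\mu(s)\,ds. \tag{7}$$

This value is finite by (6), so $\pi_\mu$ is the only solution of (5) up to null sets.

**Lemma 2.** *For every prior $\mu$ and every $H\in\mathcal H$,*

$$J(H,\pi_\mu)=\lim_{k\to\infty}\big[\psi(k\mu+\varepsilon_H)-k\psi(\mu)\big].$$

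*Proof.* Lemma 1 with $F=F_\mu(s,\cdot)$ and $G=f_H(s)u_H(\cdot)$ says that

$$g_{k\mu+\varepsilon_H}(s)-kg_\mu(s)\ \downarrow\ f_H(s)\,u_H(\pi_\mu(s)).$$

The left side is integrable by (6). Integrate over $s$, using (7) and monotone convergence. ∎

### 4.2. Duality and Robust Learning

**Proposition 1** (Lim et al. 2012). *Let $\mathcal H$ be compact, $\gamma<0$, and $\eta<1$. Then $\psi$ attains its minimum over priors. For every minimizer $\mu^*$, we have $\nu^*=\psi(\mu^*)$, and the Bayesian policy $\pi^*=\pi_{\mu^*}$ solves the relative regret problem (4). It is the only solution up to null sets.*

*Proof.* Take priors $\mu_k$ along which $\psi$ tends to its infimum over priors, and pass to a subsequence that converges weakly to a prior $\mu^*$. For all $s$ and $p$,

$$\liminf_kg_{\mu_k}(s)\ge\lim_kF_{\mu_k}(s,p)=F_{\mu^*}(s,p),$$

so $\liminf_kg_{\mu_k}\ge g_{\mu^*}$. By (6), (7), and Fatou's lemma, $\liminf_k\psi(\mu_k)\ge\psi(\mu^*)$. The minimum is therefore attained.

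Now let $\mu^*$ be any minimizer and let $H\in\mathcal H$. The measure $k\mu^*+\varepsilon_H$ is $k+1$ times a prior, so $\psi(k\mu^*+\varepsilon_H)\ge(k+1)\psi(\mu^*)$. Lemma 2 gives

$$J(H,\pi^*)\ge\psi(\mu^*)\qquad\text{for every }H\in\mathcal H. \tag{8}$$

On the other hand, every policy $\pi$ satisfies

$$\inf_{H\in\mathcal H}J(H,\pi)\le\int_{\mathcal H}J(H,\pi)\,\mu^*(dH)\le\psi(\mu^*). \tag{9}$$

Thus $\nu^*=\psi(\mu^*)$ and $\pi^*$ solves (4). Any solution of (4) gives equality in (9), so it solves (5) for $\mu^*$ and agrees with $\pi^*$ almost everywhere. ∎

Together, (8) and (9) also show that $J(H,\pi^*)=\nu^*$ for $\mu^*$-almost every $H$. In particular, the infimum in (4) is attained when $\pi=\pi^*$.

The learning rule can now be read off from the definition of $\pi^*$.

**Proposition 2** (Lim et al. 2012). *Under the assumptions of Proposition 1, let $\mu^*$ solve the dual problem, and let*

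$$\mu_T^*(dH\mid s)=\frac{f_H(s)\,\mu^*(dH)}{\int_{\mathcal H}f_K(s)\,\mu^*(dK)}$$

*be its posterior. Then the optimal relative regret policy is*

$$\pi^*(s)=\arg\max_{p\in\mathbb R^n}\int_{\mathcal H}u_H(p)\,\mu_T^*(dH\mid s). \tag{10}$$

*Proof.* The objective in (10) is $F_{\mu^*}(s,p)$ divided by a positive number that does not depend on $p$. ∎

### 4.3. Comparison with Other Proofs

We know of no later proof of this particular theorem, so we compare with the original and with the two standard alternatives.

*Lagrangian duality.* The original proof rests on separation in a Banach space and on Riesz representation. It also leaves two steps to the reader. First, $H\mapsto J(H,\pi)$ must be a real-valued continuous function. This fails for some policies: if $T\ge1$ and $|\pi(s)|=|s|^2$, then $J(H,\pi)=-\infty$. Second, the multiplier theorem says that a primal solution, if one exists, maximizes the Lagrangian. Showing that the Bayesian policy is a primal solution takes a further argument. Neither step arises above.

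*General minimax theorems.* The theorems of Fan (1953) and Sion (1958) can replace the multiplier theorem, but they contain the exchange of supremum and infimum that is to be proved. One must still verify their semicontinuity hypotheses and show that (4) has a solution. The short minimax proof of Calder (2025), which follows Nikaidô (1959), is for subsets of Euclidean spaces, whereas policies and priors are in general infinite dimensional.

*The classical perturbation argument.* In the form given by Ekeland and Temam (1976), this argument takes the optimizers of the perturbed problems, extracts a weakly convergent subsequence, and identifies its limit. Here it would require a function space for the policies, a bound confining them to a weakly compact set, and weak upper semicontinuity of $J(H,\cdot)$. Lemma 2 needs none of these, because it involves only the values of the perturbed problems and its limit is monotone.

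## 5. Example: Known Covariance and $0<\gamma<1$

When $0<\gamma<1$, the function $u_H$ in (3) is a positive multiple of a Gaussian density in $p$, and (4) is no longer a concave problem. In §4, however, concavity served only to make the maximizer of $F_\mu(s,\cdot)$ unique. When the covariance is known, uniqueness still holds for almost every sample. This gives the following result, which is proved in the appendix.

**Proposition 3.** *Let $\mathcal H$ be compact, $0<\gamma<1$, and $\eta<1$. Suppose that $T\ge1$ and that all models in $\mathcal H$ have the same $Q$. Then the conclusions of Propositions 1 and 2 hold, with (10) valid for almost every $s$.*

The assumption $T\ge1$ cannot be dropped. Put

$$\alpha=\delta\gamma\,\frac{1-\eta-\gamma}{1-\eta},\qquad\beta=\delta\gamma(1-\gamma)>0, \tag{11}$$

and suppose that $\alpha\ne0$. Take $T=0$, $n=1$, and the two models $(Q,b)=(1,\pm b_0)$. By (3), their payoffs are $Ae^{-\beta(p\mp d)^2/2}$, where $d=\alpha b_0/\beta$ and $A>0$ is common to both. The best guarantee is attained at $p=0$, so $\nu^*=Ae^{-\beta d^2/2}$. Every prior gives weight at least $1/2$ to one of the models, so $\psi(\mu)\ge A/2$. There is therefore a duality gap whenever $\beta d^2>2\log2$.

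## 6. Conclusion

For a compact set of models, $\gamma<0$, and $\eta<1$, the equivalence between relative regret and Bayesian portfolio choice is the first-order condition for the dual problem. Shifting mass toward any model cannot lower the value of the optimal prior, and by Lemma 2 this means that its Bayesian portfolio achieves at least that value under every model. The same argument covers $0<\gamma<1$ when the covariance is known and $T\ge1$. We have not determined whether the equivalence holds for $0<\gamma<1$ and $T\ge1$ when the covariance is unknown.

## Appendix. Proof of Proposition 3

Now $u_H(p)$ is positive and bounded, and it tends to $0$ as $|p|\to\infty$, uniformly over $\mathcal H$. Fix a nonzero finite positive measure $\mu$. For every $s$, the function $F_\mu(s,\cdot)$ attains a positive maximum and its maximizing sequences are bounded. Its maximizer is therefore strong whenever it is unique. We show that it is unique for almost every $s$, by the familiar device of identifying maximizers with subgradients of a convex function.

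Let $w=Q^{-1}(s_1+\dots+s_T)$. Because $Q$ is fixed, so is $m-b$. Expanding the normal density and using (3) and (11), we obtain

$$f_H(s)\,u_H(p)=h(s)\,a(b)\exp\big\{b'(w+\alpha p)-\tfrac\beta2\,p'Qp\big\},$$

where $h$ and $a$ are positive continuous functions. Maximizing $F_\mu(s,\cdot)$ is thus equivalent to maximizing

$$\Lambda(w+\alpha p)-\tfrac\beta2\,p'Qp,\qquad\text{where }\ \Lambda(v)=\log\int_{\mathcal H}a(b)\,e^{b'v}\,\mu(dH).$$

If $\alpha=0$, the only maximizer is $p=0$. Otherwise, put $v=w+\alpha p$ and $M=(\beta/\alpha^2)Q$. After dropping a term that does not depend on $v$, the problem becomes

$$\Phi(w)=\max_v\big[\Lambda(v)-\tfrac12v'Mv+v'Mw\big].$$

The function $\Phi$ is finite because $\Lambda$ grows at most linearly, and it is convex because it is a supremum of affine functions. If $v$ is a maximizer at $w$, then

$$\Phi(\tilde w)\ge\Phi(w)+(Mv)'(\tilde w-w)\qquad\text{for all }\tilde w.$$

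Wherever $\Phi$ is differentiable, this forces $v=M^{-1}\nabla\Phi(w)$, so the maximizer is unique. A finite convex function on $\mathbb R^n$ is differentiable almost everywhere (Rockafellar 1970, Theorem 25.5). Because $T\ge1$, the linear map $s\mapsto w$ is onto, so preimages of null sets are null. The maximizer is therefore unique outside a Borel null set $N_\mu$ of samples.

Define $\pi_\mu(s)$ to be this maximizer for $s\notin N_\mu$, and $0$ for $s\in N_\mu$. The bound (6) still holds, Tonelli's theorem applies because $u_H>0$, and both applications of Lemma 1 in §4.1 are valid for $s\notin N_\mu$. Hence $\pi_\mu$ is a policy, it is the only solution of (5) up to null sets, and (7) and Lemma 2 hold. The proofs in §4.2 now apply without change. ∎
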